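\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\cE}{\mathcal E}\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}

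\begin{document}

\title[The hard edge of Wishart type products]{The hard edge of Wishart type products\\ of dependent blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the limit distribution of the smallest nonzero eigenvalues of $BB^*$, where $B$ is a product of $p\ge2$ consecutive off-diagonal blocks of jointly unitarily invariant $N\times N$ random matrices. These matrices are bounded and have a limit $*$-distribution, but they may be arbitrarily dependent, or even equal. The blocks have dimensions $n+a_j$, with fixed $a_j$ and $n/N\to d>0$. If all eigenspaces of the limit operators have trace less than $1-d$, then the hard edge lies on the scale $n^{-p-1}$ and is described by the {\it Meijer $G$-kernel}. The bound $1-d$ is optimal. The dependence survives only in one scaling constant, which we compute. For Hermitian matrices that are independent or equal, we express it in terms of even free cumulants. At the threshold, for square blocks of one Hermitian matrix of rank $n$ whose nonzero eigenvalues stay away from zero, the scale changes to $n^{-3p}$. There we obtain a second universal point process, different from those given by products of independent complex Gaussian matrices.
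\end{abstract}

\maketitle

\section{Introduction}

The singular values of a product of large random matrices are studied on two scales. On the global scale they are described by free probability, under very general assumptions. On the scale of individual singular values much less is known, particularly when the factors are dependent.

A natural class of products with dependent factors was introduced by Lenczewski and Sa{\l}apata [11]. Their {\it Wishart type products} are the matrices $BB^*$, where
$$
B=X_1X_2\ldots X_p
$$
and $X_j$ is the block in position $(j,j+1)$ of a large Hermitian random matrix $Y_j$. For independent $Y_j$ they computed the limit moments of $BB^*$ in terms of even free cumulants. For two blocks of the same matrix they derived a functional equation, and in a Wishart example they obtained rescaled Raney numbers. Their formulas show that the global distribution is far from universal. It involves all even free cumulants, and it changes when independent matrices are replaced by equal ones.

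We ask how much of this is seen by the smallest eigenvalues of $BB^*$, that is, at the {\it hard edge}. For products of independent complex Gaussian matrices, Akemann, Ipsen and Kieburg [1] showed that the squared singular values form a determinantal process. Kuijlaars and Zhang [10] found its hard edge limit, the {\it Meijer $G$-kernel}, and suggested that it should be universal. This kernel and its deformations were later found for products with truncated unitary matrices [9], for products with a source [6], and for certain coupled Gaussian matrices [2, 13]; see also the survey [7]. These works rest on exact determinantal formulas, and we know of no such formula for a product of blocks of a general unitarily invariant matrix. For a single matrix with independent entries, universality at the hard edge was proved by Tao and Vu [17].

Let us describe our results. We fix $p\ge2$ and take any $N\times N$ random matrices $Y_1,\ldots,Y_p$ which are jointly unitarily invariant, are bounded, and converge in $*$-distribution. They need not be Hermitian or independent. The blocks have dimensions $n+a_j$, where the $a_j\ge0$ are fixed, $\min a_j=0$ and $n/N\to d>0$. These dimensions may add up to $N$, as they do in [11]. We assume that all eigenspaces of the limit operators have trace less than $1-d$. If $\lambda_1\le\lambda_2\le\ldots$ are the nonzero eigenvalues of $BB^*$, we prove that the points
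$$
\kappa^{-1}nN^{p}\lambda_i
$$
converge to the determinantal process with the Meijer $G$-kernel (Theorem 5.2). The bound $1-d$ cannot be improved.

The constant $\kappa$ is explicit, and it involves only pairs of neighboring matrices. Suppose, for instance, that the $Y_j$ are Hermitian and have a common limit distribution with free cumulants $(r_k)$. Let $T$ be the $T$-transform built from the even cumulants, so that $z/T(z)$ is the composition inverse of $\sum_k r_{2k}z^k$. We show that $T$ continues analytically to $-d$ and that
$$
\kappa=T(-d)^p\qquad\text{or}\qquad
\kappa=T(-d)^p\Big(1+d\,\frac{T'(-d)}{T(-d)}\Big)^{1-p},
$$
according to whether the matrices $Y_j$ are independent or all equal (Theorem 6.1).

The Raney example of [11] lies exactly at the threshold, since it comes from a matrix whose rank equals the dimension of the blocks. Here dependence has a much stronger effect. Let all blocks be $n\times n$ blocks of one unitarily invariant Hermitian matrix of rank $n$. Suppose that its nonzero eigenvalues are bounded away from zero and infinity and that their first two negative moments converge. Then the smallest eigenvalues of $BB^*$ are of order $n^{-3p}$. After an explicit rescaling they converge to a point process which depends only on $p$ (Theorem 7.1). This process is not the hard edge limit of a product of any number of independent complex Gaussian matrices (Corollary 7.1).

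Our starting point is that the smallest singular values of a matrix can be read off from a few random columns of its inverse. This idea is used by Tao and Vu [17], and for invariant matrices it underlies the work of Olshanski and Vershik [16]. We apply it by pulling back a subspace of fixed dimension through the consecutive blocks. The main step is a local {\it Gaussianization}: the restrictions of the blocks to these subspaces converge to independent Gaussian matrices. The difficult case is that of blocks which exhaust the whole space, since the last block is then determined by the earlier choices. We recover the missing randomness from the first block, by a change of measure and by resampling about $\log^2n$ vectors. The method uses unitary invariance in an essential way, so it does not cover the Wigner matrices allowed in [11]. We also do not treat blocks with different asymptotic dimensions.

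Section 2 gives the assumptions and defines the scaling constants. Section 3 reduces the hard edge to matrices of fixed size. Section 4 collects the results on random subspaces that we need. Section 5 contains the Gaussianization and the universality theorem. In Section 6 we compute the constant for Hermitian matrices and give examples. Section 7 treats the critical case.

We write $[p]=\{1,\ldots,p\}$. A {\it Gaussian matrix} has independent standard complex Gaussian entries, and an {\it $l$-frame} is a matrix with $l$ orthonormal columns. A random frame, basis or subspace is {\it uniform} if its law is unitarily invariant. The orthogonal projection onto $\cE$ is $P_{\cE}$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm or the $\ell^2$ norm. All limits are taken as $n\to\infty$. Unless we say otherwise, limits of random quantities and the symbol $o(1)$ refer to convergence in probability. An event holds {\it with high probability} if its probability tends to one.

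\section{Matrices and operators}

Fix $p\ge2$ and nonnegative integers $a_1,\ldots,a_{p+1}$, at least one of which is zero. Let
$$
n_j=n+a_j,\qquad N\ge n_1+\ldots+n_{p+1},\qquad n/N\to d>0,
$$
so that $d\le1/(p+1)$. Split the first $n_1+\ldots+n_{p+1}$ coordinates of $\mathbb C^N$ into consecutive groups of sizes $n_j$. Given $N\times N$ random matrices $Y_1,\ldots,Y_p$, let $X_j$ be the $n_j\times n_{j+1}$ block of $Y_j$ in position $(j,j+1)$, and let $B=X_1\ldots X_p$. We assume that
\begin{enumerate}
\item[(A1)] the joint law of $Y_1,\ldots,Y_p$ is invariant under simultaneous unitary conjugation;
\item[(A2)] $\max_j\|Y_j\|\le\Lambda$ with high probability, for some constant $\Lambda$, and the normalized traces of all $*$-monomials in the $Y_j$ converge to those of elements $y_1,\ldots,y_p$ of a von Neumann algebra with a faithful normal tracial state $\tau$;
\item[(A3)] for all $j\in[p]$ and $z\in\mathbb C$, the projection onto $\ker(y_j-z)$ has trace less than $1-d$.
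\end{enumerate}

By (A1), we may conjugate all $Y_j$ by an independent Haar unitary matrix. Every subsequence has a further subsequence along which (A2) holds almost surely, and there we can condition on the $Y_j$. It is therefore enough to prove our limit theorems in the following model. We are given deterministic matrices $A_1,\ldots,A_p$ satisfying (A2) and (A3), and a uniform family of mutually orthogonal subspaces $\cU_1,\ldots,\cU_{p+1}$ of $\mathbb C^N$ with $\dim\cU_j=n_j$. The blocks are
$$
X_j=P_jA_j|_{\cU_{j+1}}:\cU_{j+1}\to\cU_j,\qquad\text{where }P_j=P_{\cU_j}.
$$
By Voiculescu's theorem (see [3, Section 5.4]), the families $\{A_j,A_j^*\}$ and $\{P_j\}$ are asymptotically free, with convergence of traces in probability.

Assumption (A3) enters through the next lemma. Its proof is a net argument of the kind used for rectangular matrices in [12].

\begin{Lemma}
Let $A$ be one of the matrices $A_i,A_i^*$. Let $\mathcal F$ be the sum of at most $p-1$ of the spaces $\cU_i$, and let $\cU_j$ be one of the summands. There is $\varepsilon>0$ such that, with high probability,
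$$
\|P_{\mathcal F^\perp}Au\|\ge\varepsilon\|u\|\qquad\text{for all }u\in\cU_j.
$$
\end{Lemma}

\begin{proof}
The letter $c$ denotes constants independent of $N$ and $\varepsilon$. There are $\delta>0$ and $b\in(d,1)$ such that, for large $N$ and all $|z|\le\Lambda$, the matrix $A-z$ has at least $bN$ singular values not smaller than $\delta$. Indeed, (A2) and (A3) give this for each fixed $z$. It then holds with $\delta/2$ in a neighborhood of $z$, and we use compactness.

Let $(u,u')$ be a uniform $2$-frame in $\mathbb C^N$, and let $0\le t\le\Lambda$. We claim that, for any fixed $c_0$ and large $N$,
\begin{equation}\tag{2.1}
\Prob\big(\|(A-z)u-tu'\|\le c_0\varepsilon\big)\le c^N\varepsilon^{2bN}(1+t/\varepsilon)^{-2(1-b)N}.
\end{equation}
Obtain $(u,u')$ by orthonormalizing independent Gaussian vectors $g,g'$ with covariance $I/N$. The triangular factor is independent of $(u,u')$, and for large $N$ it is within $\varepsilon$ of the identity with probability at least $1/2$. Hence the left side of (2.1) is at most $2\Prob(\|\xi\|\le r)$, where $\xi=(A-z)g-tg'$ and $r=c\varepsilon$. Now
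$$
\Prob(\|\xi\|\le r)\le e^N\,\E e^{-N\|\xi\|^2/r^2}
=e^N\det\Big(I+\frac{(A-z)(A-z)^*+t^2}{r^2}\Big)^{-1},
$$
which gives (2.1).

Let $f=\dim\mathcal F$. Write $\mathcal F=V\mathbb C^f$ and $\cU_j=V\mathbb C^{n_j}$, where $V$ is a uniform $f$-frame. If the assertion fails, then
$$
\|(A-z)Vx-Vv\|\le\varepsilon
$$
for a unit vector $x\in\mathbb C^{n_j}$, a number $|z|\le\Lambda$ and a vector $v\in\mathbb C^f$ with $v\perp x$ and $\|v\|\le\Lambda$. At the cost of replacing $\varepsilon$ by $c_0\varepsilon$, we may take $(x,z)$ from a net with at most $c^N\varepsilon^{-2n_j-2}$ points. For each such $x$, we may take $v$ from a maximal $\varepsilon$-separated subset of the ball of radius $\Lambda$ in $x^\perp$. This subset has at most $c^Ns^{2f}$ points with $(s-1)\varepsilon\le\|v\|<s\varepsilon$. By (2.1), the probability of failure is at most
$$
\sum_{1\le s\le c/\varepsilon}c^N\varepsilon^{2bN-2n_j-2}s^{2f-2(1-b)N}
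\le c^N\varepsilon^{-3}\varepsilon^{2\min(bN-n_j,\;N-n_j-f)}.
$$
Since $b>d$ and $pd<1$, the minimum is at least a positive multiple of $N$. The bound therefore tends to zero for small fixed $\varepsilon$.
\end{proof}

\begin{Lemma}
Let $\{q,q',e\}$ be a family of projections which is $*$-free from $\{y_1,\ldots,y_p\}$. Suppose that $\tau(q)=\tau(q')=d$, $0<\tau(e)<1$, $eq=eq'=0$, and that either $q=q'$ or $qq'=0$. Then $g=q'y_iey_jq$ is not a scalar multiple of $q$. In particular, $g\ne0$.
\end{Lemma}

\begin{proof}
Put $t=\tau(e)$, $x=y_i-\tau(y_i)$ and $y=y_j-\tau(y_j)$. Then $g=q'xeyq$, and $x,y\ne0$ by (A3). The formula for mixed moments of free families [15, Lecture 14] gives
$$
\tau(g^*g)=d^2t^2\,r_4(y^*,x^*,x,y)+d^2t\,\tau(x^*x)\tau(y^*y)+t^2\tau(qq')|\tau(xy)|^2,
$$
where $r_4$ is the fourth free cumulant. The last term equals $|\tau(g)|^2/d$. Moreover,
$$
r_4(y^*,x^*,x,y)=\tau(y^*x^*xy)-|\tau(xy)|^2-\tau(x^*x)\tau(y^*y)\ge-\tau(x^*x)\tau(y^*y).
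$$
Thus $\tau(g^*g)-|\tau(g)|^2/d\ge d^2t(1-t)\tau(x^*x)\tau(y^*y)>0$. For a multiple of $q$ the left side would vanish.
\end{proof}

Let $q$ be a projection of trace $d$ which is $*$-free from $\{y_1,\ldots,y_p\}$. Let $\tr=\tau/d$ be the normalized trace on the algebra compressed by $q$. By Lemma 2.1, the operators
$$
h_j=qy_j^*(1-q)y_jq,\qquad h_j'=qy_j(1-q)y_j^*q
$$
are invertible in this algebra.

\begin{Definition}
{\rm Put $\sigma_1^{-2}=(1-2d)\tr(h_1^{-1})$. For $2\le j\le p$, write $h=h_{j-1}$, $h'=h'_j$, $g=qy_j(1-q)y_{j-1}q$, and
\begin{align*}
\alpha&=\tr(h^{-1}), & \beta&=\tr(h^{-1}h'^{-1}),\\
\gamma&=\tr(h^{-1}h'^{-1}g), & \eta&=\tr(h^{-1}g^*h'^{-1}g).
\end{align*}
Define $\sigma_j>0$ by
\begin{equation}\tag{2.2}
\sigma_j^{-2}=\frac{1-2d}{\alpha}\Big(\beta-\frac{d|\gamma|^2}{1-3d+d\eta}\Big).
\end{equation}
We call $\kappa=\sigma_1^2\ldots\sigma_p^2$ the {\it hard edge constant}.}
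\end{Definition}

By Lemma 2.2, the Cauchy--Schwarz inequality for the inner product $\tr(h^{-1}y^*h'^{-1}x)$ is strict on the pair $g,q$. This means that
\begin{equation}\tag{2.3}
|\gamma|^2<\beta\eta .
\end{equation}
Since $d\le1/3$, the right side of (2.2) is indeed positive.

\section{Reduction to small matrices}

Let $B$ be a linear map of rank $n$ between finite dimensional Hilbert spaces, and let $\lambda_1\le\ldots\le\lambda_n$ be the nonzero eigenvalues of $BB^*$. We put
$$
\omega(B)=\Big(\frac1{n\lambda_1},\ldots,\frac1{n\lambda_n},0,0,\ldots\Big)\in\ell^2 .
$$
Given $k\le n$, choose a uniform subspace $\cW$ of codimension $n-k$ in the target space. Let $B^{(k)}$ be the restriction of $B$ to the preimage $B^{-1}(\cW)$. Almost surely it has rank $k$, so $\omega(B^{(k)})$ is normalized by $k$. The following is a version of the sampling estimate in [17].

\begin{Lemma}
We have
$$
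\E\|\omega(B^{(k)})-\omega(B)\|_2^2\le\frac2k\|\omega(B)\|_1^2,\qquad
\Prob\Big(\omega_1(B^{(1)})\ge\frac12\|\omega(B)\|_1\Big)\ge\frac18 .
$$
\end{Lemma}

\begin{proof}
Let $H$ be the inverse of $BB^*$ on the range of $B$. The intersection of $\cW$ with this range is spanned by a uniform frame $F=(f_1,\ldots,f_k)$, and the nonzero terms of $\omega(B^{(k)})$ are the eigenvalues of $F^*HF/k$. They are also the nonzero eigenvalues of $H^{1/2}FF^*H^{1/2}/k$, whose mean is $H/n$. Since $H\ge0$,
\begin{align*}
\E|f_1^*Hf_1|^2&=\frac{(\Tr H)^2+\Tr H^2}{n(n+1)}\le2\Big(\frac{\Tr H}n\Big)^2,\\
\E|f_1^*Hf_2|^2&=\frac{\Tr H^2-(\Tr H)^2/n}{n^2-1}\le\frac{\Tr H^2}{n^2}.
\end{align*}
Therefore
$$
\E\Big\|\frac{H^{1/2}FF^*H^{1/2}}k-\frac Hn\Big\|_2^2
=\frac{\E\|F^*HF\|_2^2}{k^2}-\frac{\Tr H^2}{n^2}\le\frac2k\Big(\frac{\Tr H}n\Big)^2 .
$$
The first assertion follows from the Hoffman--Wielandt inequality. The second is the Paley--Zygmund inequality for $f_1^*Hf_1$.
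\end{proof}

Convergence of point processes will always mean convergence in distribution for the vague topology on $[0,\infty)$. It thus includes the smallest point.

\begin{Proposition}
Let $B_n$ be random maps which have rank $n$ with high probability. Suppose that $\omega(B_n^{(k)})$ has a limit law $\pi_k$ for every fixed $k$. Then $\omega(B_n)$ converges in distribution in $\ell^2$, and the point processes $\sum_i\delta_{n\lambda_i}$ converge. The limits depend only on the sequence $(\pi_k)$.
\end{Proposition}

\begin{proof}
By the second estimate of Lemma 3.1, the norms $\|\omega(B_n)\|_1$ are tight. The first estimate then gives, for every $\varepsilon>0$,
$$
\lim_{k\to\infty}\limsup_{n\to\infty}\Prob\big(\|\omega(B_n^{(k)})-\omega(B_n)\|_2>\varepsilon\big)=0 .
$$
Hence $(\pi_k)$ is a Cauchy sequence in the Prokhorov metric, and the laws of $\omega(B_n)$ converge to its limit. Finally, the map $\omega\mapsto\sum_{\omega_i>0}\delta_{1/\omega_i}$ is continuous on nonnegative nonincreasing sequences in $\ell^2$.
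\end{proof}

\begin{Example}
{\rm Let $\Gamma_n=G_1\ldots G_p$, where the $G_j$ are independent Gaussian matrices of sizes $(n+a_j)\times(n+a_{j+1})$. The preimage of a fixed subspace $\cW$ under $G_1$ depends only on $P_{\cW^\perp}G_1$, so the restriction of $G_1$ to this preimage is again Gaussian. Repeating the argument, we see that $\omega(\Gamma_n^{(k)})$ has the same law as $\omega(\Gamma_k)$. Thus Proposition 3.1 applies. We denote the limit point process by $\mathcal M_a$.

This process is known explicitly. Remove one zero from the list $a_1,\ldots,a_{p+1}$ and call the remaining numbers $a'_1,\ldots,a'_p$. The law of the nonzero eigenvalues of $\Gamma_n\Gamma_n^*$ does not depend on the order of the $a_j$ [8], and it is determinantal [1]. By [10, Theorem 5.3], the kernel of the points $n\lambda_i$ converges, uniformly on compact subsets of $(0,\infty)^2$, to
$$
\mathbb K_a(x,y)=\int_0^1
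G^{1,0}_{0,p+1}\Big(\begin{matrix}-\\0,-a'_1,\ldots,-a'_p\end{matrix}\Big|ux\Big)\,
G^{p,0}_{0,p+1}\Big(\begin{matrix}-\\a'_1,\ldots,a'_p,0\end{matrix}\Big|uy\Big)\,du .
$$
So $\mathcal M_a$ is the determinantal process with the Meijer $G$-kernel $\mathbb K_a$.}
\end{Example}

\section{Random subspaces}

We recall some standard facts (see [14]). Let $F$ be a uniform $l$-frame in a space of dimension $D$. For a fixed matrix $H$,
\begin{equation}\tag{4.1}
\E\Big\|F^*HF-\frac{\Tr H}{D}I\Big\|_2^2\le\frac{l^2\|H\|^2}{D}.
\end{equation}
If $J$ is a fixed frame, the numbers of columns of $J$ and $F$ are fixed, and $D\to\infty$, then $\sqrt D\,J^*F$ converges in distribution to a Gaussian matrix. Finally, for a unit vector $x$, a column $f$ of $F$, and $0<\varepsilon<1$,
\begin{equation}\tag{4.2}
\Prob\Big(\Big|\frac Dl\|F^*x\|^2-1\Big|>\varepsilon\Big)\le2e^{-c\varepsilon^2l},\qquad
\Prob(|f^*x|>\varepsilon)\le e^{-(D-1)\varepsilon^2},
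\end{equation}
where $c>0$ is an absolute constant.

In the next two lemmas, all subspaces lie in one finite dimensional space $\cE$. The first lemma uses the density of the induced Ginibre ensemble [5].

\begin{Lemma}
Let $\dim\Omega=l+s$, let $\cV$ be a uniform subspace of dimension $l$, and let $\cK=\Omega\cap\cV^\perp$. Then $\cK$ is a uniform subspace of $\Omega$ of dimension $s$. If $\Prob_{\cK}$ is the uniform law on $l$-dimensional subspaces of $\cK^\perp$, then
$$
\Prob(\cV\in\mathcal B\mid\cK)\le(l+1)^{s^2/2}\,\Prob_{\cK}(\mathcal B)^{1/2}
$$
for every measurable set $\mathcal B$, which may depend on $\cK$.
\end{Lemma}

\begin{proof}
Let $\cV$ be spanned by the columns of a Gaussian matrix $G$. Then $\cK$ is the orthogonal complement in $\Omega$ of the range of $P_\Omega G$, which proves the first claim. In the polar decomposition $P_\Omega G=U\Phi^{1/2}$, the frame $U$ is uniform and $\Phi$ is an independent Wishart matrix with $l+s$ degrees of freedom. Both are independent of $P_{\Omega^\perp}G$. Given $\cK$, the frame $U$ is a uniform basis of $\Omega\ominus\cK$.

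A Gaussian matrix with columns in $\cK^\perp$ has the same description, except that $\Phi$ has $l$ degrees of freedom. With respect to its law, the conditional law of $G$ therefore has a density proportional to $(\det\Phi)^s$. Under the reference law, $\det\Phi$ is a product of independent gamma variables with shapes $1,\ldots,l$. Hence the second moment of the density is
$$
\prod_{t=0}^{s-1}\prod_{i=1}^l\frac{i+t+s}{i+t}
=\prod_{t=0}^{s-1}\prod_{i=1}^s\frac{l+t+i}{t+i}\le(l+1)^{s^2}.
$$
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{Lemma}
Let $\cK,\cP$ be fixed subspaces, and suppose that $\Sigma=I-P_{\cP}P_{\cK}P_{\cP}$ is invertible on $\cP$. Let $\cV$ be a uniform subspace of $\cK^\perp$ of dimension $l\le\dim\cP$. Then $\cP\cap\cV^\perp$ has the law of $\Sigma^{-1/2}\cR$, where $\cR$ is a uniform subspace of $\cP$ of codimension $l$.
\end{Lemma}

\begin{proof}
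Let $\cV$ be spanned by a Gaussian matrix $G$ with columns in $\cK^\perp$. Then $P_{\cP}G$ has the law of $\Sigma^{1/2}G_0$, where $G_0$ is Gaussian with columns in $\cP$. A vector $x\in\cP$ is orthogonal to $\Sigma^{1/2}G_0$ if and only if $\Sigma^{1/2}x$ is orthogonal to $G_0$.
\end{proof}

We now come to the result that will decouple the last block from the others. Fix $k\ge1$ and put
$$
l=n-k,\qquad k_j=k+a_j .
$$
Let $\cE$ be a space of dimension $l+D$, where $D\ge l+k_1+k_{p+1}$ and $l/D\to\theta\in(0,1]$. Let $\Omega,\Omega'\subset\cE$ have dimensions $l+k_2$ and $l+k_p$. These three spaces may be random, and they are measurable with respect to a $\sigma$-field $\mathscr F_0$. Given $\mathscr F_0$, let $\cV,\cW,\cU$ be a uniform family of mutually orthogonal subspaces of $\cE$, of dimensions $l$, $k_1$ and $l+k_{p+1}$.

Put $\cK=\Omega\cap\cV^\perp$, and let $\mathscr F$ be generated by $\mathscr F_0$ and $\cK$. Let $K$ be an $\mathscr F$-measurable orthonormal basis of $\cK$, and let $J$ be an $\mathscr F$-measurable $k_p$-frame in $\Omega'$. Define
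$$
\cP=(\cE\ominus\Omega')\oplus\operatorname{span}J,\qquad \cW'=\cU\cap\cP,
$$
so that $\dim\cP=D$. Finally, let $W$ and $W'$ be independently chosen uniform bases of $\cW$ and $\cW'$. The dependence of $J$ on $\cK$ is arbitrary.

\begin{Proposition}
Suppose that
$$
\frac1n\Tr(P_\Omega P_{\Omega'})\to\eta,\qquad J^*KK^*J\to\rho I,
$$
where $0\le\rho<\eta$ are constants, and put
$$
\chi^2=\frac{1-\theta+\theta\eta}{1-\theta+\theta\eta-\theta\rho}.
$$
Then $\dim\cW'=k_{p+1}$ with high probability. Moreover, on an extension of the probability space there is a $\sigma$-field $\mathscr G\supset\mathscr F$ such that
\begin{enumerate}
\item[(a)] $\sqrt D\,W^*K$ differs by $o(1)$ from a $\mathscr G$-measurable matrix;
\item[(b)] the conditional law of $\sqrt D\,J^*W'$ given $\mathscr G$ converges weakly, in probability, to the law of $\chi G$, where $G$ is Gaussian.
\end{enumerate}
\end{Proposition}

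\begin{proof}
Put $m=0$ if $D-l\ge\log^2n$, and $m=\lceil\log^2n\rceil$ otherwise. Passing to subsequences, we may assume that the same case occurs for all $n$. Let $r=D-l+m$, so that $r\ge\log^2n$ and $r/D\to1-\theta$.

Take independent Gaussian matrices $G_1,G_2,G_3$ with $l-m$, $m$ and $k_1$ columns in $\cE$. We realize $\cV$ as the span of $(G_1,G_2)$, and $W$ as the isometric factor in the polar decomposition of $P_{\cV^\perp}G_3$. Let $\cV'$ be the span of $G_1$, and put
$$
\cS=\cP\cap\cV'^\perp,\qquad \cS_0=\cP\cap(\cV\oplus\cW)^\perp .
$$
Thus $\cS_0$ is the part of $\cS$ orthogonal to $G_2$ and $G_3$. Given $\mathscr F_0$ and the three Gaussian matrices, $\cU$ is uniform in $(\cV\oplus\cW)^\perp$. So whenever $\dim\cS_0=D-l-k_1$, the matrix $W'$ is conditionally a uniform $k_{p+1}$-frame in $\cS_0$.

\medskip
{\it Step 1.} We show that $\dim\cS=r$ with high probability and that
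\begin{equation}\tag{4.3}
\frac Dr\,J^*P_{\cS}J\to\chi^2I .
\end{equation}
Write $P=P_{\cP}=I-P_{\Omega'}+JJ^*$. Since $\cK$ is uniform in $\Omega$, (4.1) gives
\begin{equation}\tag{4.4}
K^*PK=(1-\eta)I+K^*JJ^*K+o(1).
\end{equation}
The norm of this matrix tends to $1-\eta+\rho<1$. Hence $\Sigma=I-PKK^*P$ has a bounded inverse with high probability.

Condition on $\mathscr F$, and suppose for the moment that $\cV$ has the law $\Prob_{\cK}$. As $\cV'$ is a uniform subspace of $\cV$, it is then uniform in $\cK^\perp$. By Lemma 4.2, $\cS=\Sigma^{-1/2}\cR$, where $\cR\subset\cP$ is uniform of dimension $r$. Let $F$ be an orthonormal basis of the span of $J$ and $PK$. This span has bounded dimension, and $\Sigma$ is the identity on its orthogonal complement. Put $\Sigma_0=F^*\Sigma F$ and $Q=F^*P_{\cR}F$. If $E$ is an orthonormal basis of $\cR$, then
$$
P_{\cS}=\Sigma^{-1/2}E\,\big(I+E^*F(\Sigma_0^{-1}-I)F^*E\big)^{-1}E^*\Sigma^{-1/2}.
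$$
It follows that
$$
F^*P_{\cS}F=\big(\Sigma_0^{1/2}Q^{-1}\Sigma_0^{1/2}+I-\Sigma_0\big)^{-1}.
$$
By (4.2) and polarization, $\|(D/r)Q-I\|\le\varepsilon$ outside an event of probability $O(e^{-c\varepsilon^2r})$, where $c$ depends on $k_2,k_p$. So for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$, the matrix $(D/r)J^*P_{\cS}J$ is within $\varepsilon$ of
\begin{equation}\tag{4.5}
J^*(I-\theta PKK^*P)^{-1}J=I+\theta J^*K(I-\theta K^*PK)^{-1}K^*J
\end{equation}
outside an event of probability $e^{-c_\varepsilon\log^2n}$. By Lemma 4.1, under the true conditional law of $\cV$ this event has probability at most $n^{k_2^2/2}e^{-c_\varepsilon(\log^2n)/2}\to0$. By (4.4), the matrix (4.5) equals
$$
I+\theta\big((1-\theta+\theta\eta)I-\theta J^*KK^*J\big)^{-1}J^*KK^*J+o(1),
$$
which tends to $\chi^2I$. This proves (4.3).

\medskip
{\it Step 2: the case $m=0$.} Given $\mathscr F$ and $\cV$, the space $\cS_0$ is uniform of codimension $k_1$ in $\cS$. The conditional mean of the positive matrix $J^*(P_{\cS}-P_{\cS_0})J$ is therefore $(k_1/r)J^*P_{\cS}J$. So (4.3) also holds for $\cS_0$. Let $\mathscr G$ be generated by $\mathscr F_0$ and the Gaussian matrices. Then (a) is clear. Assertion (b) holds because $W'$ is conditionally uniform in $\cS_0$, whose dimension $r-k_1$ tends to infinity.

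\medskip
{\it Step 3: the case $m>0$.} Now $r=O(\log^2n)$. Put $\cT=\Omega\cap\cV'^\perp$. This space has dimension $m+k_2$ and contains $\cK$. We claim that, with high probability,
\begin{equation}\tag{4.6}
\|P_{\cT}P_{\cS}\|\le n^{-1/4}.
\end{equation}
Given $\mathscr F$, the space $\cT\ominus\cK$ is spanned by a uniform $m$-frame $K'$ in $\Omega\ominus\cK$. By (4.1), $K'^*PK'=(1-\eta)I+o(1)$ in norm. Also $\E\|K'^*PK\|_2^2\le mk_2/l\to0$. Together with (4.4), this shows that $\Sigma_1=I-PP_{\cT}P$ has a bounded inverse with high probability.

Given $\mathscr F_0$ and $G_1$, the space $\cK$ is uniform in $\cT$. Thus $\cK$ and $\cV'$ are conditionally independent given $\mathscr F_0$ and $\cT$. Consequently, Lemma 4.1 with $s=m+k_2$ applies to the law of $\cV'$ given $\mathscr F$ and $\cT$. Under the reference law $\Prob_{\cT}$ we have $\cS=\Sigma_1^{-1/2}\cR$ by Lemma 4.2. Since $\Sigma_1\le I$, this gives
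$$
\|P_{\cT}P_{\cS}\|\le\|P_{\cT}\Sigma_1^{-1/2}P_{\cR}\| .
$$
In an orthonormal basis of $\cT$ and a uniform basis of $\cR$, the operator on the right has $O(\log^4n)$ entries. By (4.2), all of them are at most $n^{-1/3}$ in modulus, outside an event of probability $e^{-cn^{1/3}}$. The factor in Lemma 4.1 is only $e^{O(\log^5n)}$, so (4.6) follows.

Let $\mathscr G$ be generated by $\mathscr F_0$, $G_1$, $P_{\cT}G_2$ and $P_{\cT}G_3$. Since $\cK$ is the part of $\cT$ orthogonal to $P_{\cT}G_2$, we have $\mathscr F\subset\mathscr G$. In particular, $\cS$ is $\mathscr G$-measurable. As $K\perp\cV$,
$$
\sqrt D\,W^*K=\big(G_3^*P_{\cV^\perp}G_3/D\big)^{-1/2}G_3^*K=G_3^*K+o(1).
$$
The matrix $G_3^*K$ is $\mathscr G$-measurable, which proves (a).

Given $\mathscr G$, the matrix $P_{\cS}(G_2,G_3)$ has independent Gaussian columns with covariance $I-P_{\cS}P_{\cT}P_{\cS}$ on $\cS$, and its mean is $P_{\cS}P_{\cT}(G_2,G_3)$. It has $O(\log^4n)$ entries, and $\E\|P_{\cT}(G_2,G_3)\|_2^2=O(\log^4n)$. By (4.6), its conditional relative entropy with respect to the standard Gaussian law tends to zero. By Pinsker's inequality, so does the total variation distance. Therefore, up to an error $o(1)$ in total variation, $\cS_0$ is conditionally uniform of codimension $m+k_1$ in $\cS$, and $W'$ is a uniform $k_{p+1}$-frame in $\cS$. Now (b) follows from (4.3).
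\end{proof}

We need one more consequence of invariance. A square matrix will be called {\it asymptotically scalar} if it differs by $o(1)$ from a random multiple of the identity.

\begin{Lemma}
Let $\cN$ be a subspace with $\dim\cN\to\infty$. Let $Q$ be a random Hermitian matrix with $\|Q\|\le1$, and let $W$ be a random frame in $\cN$, with a fixed number of columns, such that $QW=tW$ for a scalar $t$. Suppose that $(VQV^*,VW)$ has the law of $(Q,W)$ for every unitary $V$ equal to the identity on $\cN^\perp$. Let $\pi(Q)$ be a fixed noncommutative polynomial in $Q$ and in deterministic matrices of bounded norm. Then $W^*\pi(Q)W$ is asymptotically scalar, and $W^*\pi(Q)x\to0$ for deterministic unit vectors $x$. Both statements are uniform in the deterministic data.
\end{Lemma}

\begin{proof}
Fix $(Q,W)$ and replace it by $(VQV^*,VW)$, where $V$ is Haar distributed on the unitary group of $\cN$. The entries of both matrices are Lipschitz functions of $V$ with bounded constants. By concentration of measure on the unitary group [14, Chapter 5], their variances are $O(1/\dim\cN)$.

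Let $m_1$ and $m_2$ be the means of the two matrices. For a unitary matrix $u$, the operator $V_0=WuW^*+I-WW^*$ belongs to our group, commutes with $Q$, and satisfies $V_0W=Wu$. Replacing $V$ by $VV_0$, we get $m_1=u^*m_1u$ and $m_2=u^*m_2$. Hence $m_1$ is scalar and $m_2=0$.
\end{proof}

\section{Gaussianization}

We return to the model of Section 2. Fix $k\ge1$, choose a uniform subspace $\cW_1\subset\cU_1$ of dimension $k_1$, and define
$$
\cW_{j+1}=X_j^{-1}(\cW_j),\qquad \cV_j=\cU_j\ominus\cW_j .
$$
Equivalently, $\cW_{j+1}=\cU_{j+1}\cap(A_j^*\cV_j)^\perp$. We choose uniform bases $W_j$ of the spaces $\cW_j$ by applying independent Haar unitary matrices to measurably chosen bases. The matrix of $X_j:\cW_{j+1}\to\cW_j$ is
$$
Z_j=W_j^*A_jW_{j+1}.
$$
The next theorem does not use the assumption $\min a_j=0$, so it can also be applied to any run of at least two consecutive blocks.

\begin{Theorem}
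Under assumptions {\rm (A1)--(A3)}, with high probability $\dim\cW_j=k_j$ for all $j$, and
$$
\sqrt N\,(Z_1,\ldots,Z_p)\to(\sigma_1G_1,\ldots,\sigma_pG_p)
$$
in distribution, where the $G_j$ are independent Gaussian matrices of sizes $k_j\times k_{j+1}$.
\end{Theorem}

\begin{proof}
We use induction on $p\ge2$.

\medskip
{\it Step 1: the first and the last block.} Let $\cE=(\cU_2\oplus\ldots\oplus\cU_p)^\perp$ and
$$
C=P_{\cE}A_1|_{\cU_2},\qquad C'=P_{\cE}A_p^*|_{\cU_p},\qquad H=C^*C,\qquad H'=C'^*C'.
$$
By Lemma 2.1, with high probability the spectra of $H$ and $H'$ lie in $[\varepsilon^2,\Lambda^2]$. Their inverses can thus be approximated in norm by fixed polynomials in $H$ and $H'$. Let $\Omega$ and $\Omega'$ be the ranges of $C$ and $C'$. By asymptotic freeness,
\begin{equation}\tag{5.1}
\frac1n\Tr(P_\Omega P_{\Omega'})=\frac1n\Tr\big(H^{-1}(C'^*C)^*H'^{-1}C'^*C\big)
\end{equation}
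converges to a constant. This constant is positive by Lemma 2.2.

Let $\mathscr F_0$ be generated by $\cU_2,\ldots,\cU_p$ and by the Haar matrices used to choose $W_2,\ldots,W_p$. Given $\mathscr F_0$, the family $(\cV_1,\cW_1,\cU_{p+1})$ is uniform in $\cE$. We take it as the family $(\cV,\cW,\cU)$ of Proposition 4.1, so that
$$
D/N\to1-pd,\qquad\theta=d/(1-pd).
$$
We have $\cK=C\cW_2$. Hence $\dim\cW_2=k_2$, and $W_2,\ldots,W_p$ and $Z_2,\ldots,Z_{p-1}$ are $\mathscr F$-measurable. Moreover,
\begin{equation}\tag{5.2}
Z_1=(W_1^*K)\Delta,\qquad\text{where }\Delta=K^*CW_2 .
\end{equation}
The matrix $\Delta$ is $\mathscr F$-measurable and bounded, and it has a bounded inverse.

With high probability $\dim\cW_p=k_p$; for $p\ge3$ this is part of the induction hypothesis. Put
$$
S=W_p^*H'^{-1}W_p,\qquad J=C'H'^{-1}W_pS^{-1/2}.
$$
Then $J$ is an orthonormal basis of $\Omega'\ominus C'\cV_p$. Thus $\cP=\cE\ominus C'\cV_p$, and $\cW'=\cW_{p+1}$. Since $P_{\Omega'}W_{p+1}=JJ^*W_{p+1}$, we obtain
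\begin{equation}\tag{5.3}
Z_p=W_p^*C'^*W_{p+1}=S^{-1/2}J^*W_{p+1}.
\end{equation}

Suppose that we have proved
\begin{equation}\tag{5.4}
S\to sI,\qquad J^*KK^*J\to\rho I,
\end{equation}
where $s$ and $\rho$ are constants and $\rho$ is smaller than the limit of (5.1). Then Proposition 4.1, with (5.2) and (5.3), shows that $\dim\cW_{p+1}=k_{p+1}$ with high probability. It also shows that $\sqrt NZ_p$ is asymptotically independent of $\sqrt N(Z_1,\ldots,Z_{p-1})$ and converges in distribution to $\sigma G_p$, where
\begin{equation}\tag{5.5}
\sigma^{-2}=(1-pd)\,s\,\chi^{-2}.
\end{equation}
It remains to prove (5.4), to check that $\sigma=\sigma_p$, and to find the limit of $Z_1$ when $p=2$.

\medskip
{\it Step 2: the case $p=2$.} Here $H$, $H'$ and $C'^*C$ converge jointly in $*$-distribution to the operators $h,h',g$ of Definition 2.1. In particular, (5.1) tends to $\eta$. Since $\cK$ is uniform in $\Omega$, (4.1) gives
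\begin{gather*}
K^*CH^{-2}C^*K\to\alpha I,\qquad K^*CH^{-1}H'^{-1}H^{-1}C^*K\to\beta I,\\
K^*CH^{-1}H'^{-1}C'^*K\to\gamma I .
\end{gather*}
We have $W_2=H^{-1}C^*K\Delta$ and $W_2^*W_2=I$. The three limits therefore give, in turn,
$$
\Delta^*\Delta\to\frac1\alpha I,\qquad S\to\frac\beta\alpha I,\qquad J^*KK^*J\to\frac{|\gamma|^2}\beta I .
$$
By (2.3), this proves (5.4). With $\theta=d/(1-2d)$, formula (5.5) becomes (2.2). Finally, given $\mathscr F$ and $\cV_1$, the frame $W_1$ is uniform in $\cE\ominus\cV_1$. This space has dimension $D$ and contains $\cK$. So (5.2) gives $\sqrt NZ_1\to((1-2d)\alpha)^{-1/2}G_1=\sigma_1G_1$ in distribution.

\medskip
{\it Step 3: the case $p\ge3$.} We compare our chain of subspaces with a second one that starts later. Choose independently a uniform subspace $\widetilde\cW_{p-1}\subset\cU_{p-1}$ of dimension $k_{p-1}$. Define $\widetilde\cW_p$, $\widetilde\cW_{p+1}$, $\widetilde Z_p$, $\widetilde S$ and $\widetilde J$ from it by the same formulas. Put $\cW^\circ=\cW_{p-1}+\widetilde\cW_{p-1}$ and
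$$
\cN=\big(\cU_1+\ldots+\cU_{p-1}+A_{p-1}^*(\cU_{p-1}\ominus\cW^\circ)\big)^\perp .
$$
Then $\dim\cN\ge n-O(1)$, and
$$
\cW^+:=X_{p-1}^{-1}(\cW^\circ)=\cU_p\cap\cN
$$
contains both $\cW_p$ and $\widetilde\cW_p$.

Condition on $\cU_1,\ldots,\cU_{p-1}$, $\cW_1$, $W_2$ and $\widetilde\cW_{p-1}$. Then $\cN$ is fixed, and $\cU_p$ is uniform in $(\cU_1\oplus\ldots\oplus\cU_{p-1})^\perp$. By Lemma 2.1, with high probability $\cN$ has codimension $n_{p-1}-2k_{p-1}$ in this space, so $\dim\cW^+=k_{p-1}+k_p$. Let $W^+$ be a uniform basis of $\cW^+$. Lemma 4.3 applies to the pair $(P_p,W^+)$. The operators $H'$ and $C'^*C$ are polynomials in $P_p$ and in matrices fixed by the conditioning. Approximating $H'^{-1}$ by polynomials, we find that $W^{+*}H'^{-1}W^+$ is asymptotically scalar and that $W^{+*}H'^{-1}C'^*CW_2\to0$. Since $K=CW_2\Delta^{-1}$, it follows that
$$
J^*K\to0,\qquad S=s_nI+o(1),\qquad\widetilde S=s_nI+o(1),
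$$
with the same random number $s_n\in[\Lambda^{-2},\varepsilon^{-2}]$ in the last two formulas. Thus $\rho=0$ and $\chi=1$.

We identify $s_n$ by computing the limit of $\widetilde Z_p$ in two ways. Step 2, applied to the blocks $X_{p-1}$ and $X_p$, gives $\sqrt N\widetilde Z_p\to\sigma_pG$ in distribution. On the other hand, the second chain does not involve $\cU_1$. Given $\cU_2,\ldots,\cU_p$ and $\widetilde W_p$, the space $\cU_{p+1}$ is uniform in $\cE$. So $\widetilde W_{p+1}$ is a uniform frame in $\cE\ominus C'\widetilde\cV_p$, a space of dimension $D$ containing $\widetilde J$. Hence in the formula
$$
\widetilde Z_p=\widetilde S^{-1/2}\widetilde J^*\widetilde W_{p+1}
$$
the matrix $\sqrt D\,\widetilde J^*\widetilde W_{p+1}$ is independent of $\widetilde S$ and asymptotically Gaussian.

If $s$ is a limit in distribution of a subsequence of $(s_n)$, we conclude that $((1-pd)s)^{-1/2}G$ has the law of $\sigma_pG$, where $G$ is independent of $s$. Comparing the second and fourth moments of one entry, we see that $1/s$ has mean $(1-pd)\sigma_p^2$ and variance zero. Therefore $s_n\to((1-pd)\sigma_p^2)^{-1}$. This proves (5.4), and (5.5) gives $\sigma=\sigma_p$.
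\end{proof}

We can now prove universality at the hard edge.

\begin{Theorem}
Let $p\ge2$, let the dimensions of the blocks be as in Section 2, and assume {\rm (A1)--(A3)}. Then $B$ has rank $n$ with high probability. If $\lambda_1\le\ldots\le\lambda_n$ are the nonzero eigenvalues of $BB^*$, then
$$
\sum_{i=1}^n\delta_{\kappa^{-1}nN^p\lambda_i}\to\mathcal M_a,
$$
where $\mathcal M_a$ is the determinantal process with the Meijer $G$-kernel $\mathbb K_a$. In particular, for every $x>0$,
$$
\Prob(nN^p\lambda_1>\kappa x)\to\Prob\big(\mathcal M_a([0,x])=0\big).
$$
\end{Theorem}

\begin{proof}
We have $\cW_{p+1}=B^{-1}(\cW_1)$, and the restriction of $B$ to this space has the matrix $Z_1\ldots Z_p$. By Theorem 5.1,
$$
(N^p/\kappa)^{1/2}Z_1\ldots Z_p\to\Gamma_k
$$
in distribution. Since $\min k_j=k$, this restriction has rank $k$ with high probability. Further, $B$ induces an injective map $\cU_{p+1}/\cW_{p+1}\to\cU_1/\cW_1$ between spaces of dimension $n-k$. Hence $B$ has rank $n$.

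Thus, for $B_n=(N^p/\kappa)^{1/2}B$, the sequence $\omega(B_n^{(k)})$ converges in distribution to $\omega(\Gamma_k)$ for every $k$. The theorem follows from Proposition 3.1 and Example 3.1.
\end{proof}

\begin{Remark}
{\rm Among conditions on the limit distribution, (A3) is optimal. Suppose that $\ker(y_j-z)$ has trace at least $1-d$. Replace the $N-n+1$ smallest singular values of $A_j-z$ by zeros. This changes $A_j$ by $o(\sqrt N)$ in Hilbert--Schmidt norm, so (A2) still holds with the same limit. Since $X_j$ is also a block of $A_j-z$, the new product has rank less than $n$.}
\end{Remark}

\section{Products of independent and dependent blocks}

We now compute the hard edge constant for the unitarily invariant matrices considered in [11]. Let $\{Y(u)\}$ be a finite family of independent, unitarily invariant Hermitian matrices, bounded in norm with high probability. Suppose that the empirical spectral distribution of $Y(u)$ converges in probability to $\nu(u)$. Choose any labels $u_1,\ldots,u_p$ and put $Y_j=Y(u_j)$. Then (A1) and (A2) hold, and (A3) says that all atoms of the measures $\nu(u_j)$ have mass less than $1-d$.

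If $(r_k(u))$ are the free cumulants of $\nu(u)$, we define $T_u$ near zero by
$$
\sum_{k=1}^\infty r_{2k}(u)\Big(\frac z{T_u(z)}\Big)^k=z,\qquad T_u(0)=r_2(u).
$$
In the notation of [11], this is the $T$-transform of $\widetilde{\nu}(u)$.

\begin{Theorem}
Suppose that all atoms of the measures $\nu(u)$ have mass less than $1-d$. Then each $T_u$ continues analytically to a neighborhood of $[-d,0]$, and Theorem 5.2 holds with
$$
\kappa=\prod_{j=1}^pT_{u_j}(-d)\prod_{\substack{2\le j\le p\\u_j=u_{j-1}}}
\Big(1+d\,\frac{T_{u_j}'(-d)}{T_{u_j}(-d)}\Big)^{-1}.
$$
\end{Theorem}

\begin{proof}
Fix $j$ and write $T=T_{u_j}$. Let $\xi$ be the distribution of $h_j=h_j'$ under $\tr$. It is the limit distribution of $XX^*$ for an off-diagonal block $X$ with asymptotic dimensions $d$ and $1-d$. By [11, Lemma 5.1], its $S$-transform satisfies
\begin{equation}\tag{6.1}
\frac1{S_\xi(w)}=(1-d+dw)\,T(dw)
\end{equation}
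near $w=0$. By Lemma 2.1, $\xi$ has compact support in $(0,\infty)$. Denote its negative moments by $m_{-1},m_{-2},\ldots$, and put
$$
\varphi(z)=\int\frac{z}{z+x}\,d\xi(x)=m_{-1}z-m_{-2}z^2+\ldots .
$$
This function is analytic near $[0,\infty)$, has positive derivative there, and maps $[0,\infty)$ onto $[0,1)$. By the definition of the $S$-transform,
$$
\frac1{S_\xi(t-1)}=\frac{(1-t)\varphi^{-1}(t)}t
=\frac1{m_{-1}}\Big(1+\Big(\frac{m_{-2}}{m_{-1}^2}-1\Big)t+O(t^2)\Big).
$$
Since $d<1/2$, formula (6.1) continues $T$ analytically along $[-d,0]$. Comparing values and logarithmic derivatives at $w=-1$, we obtain
\begin{equation}\tag{6.2}
T(-d)=\frac1{(1-2d)m_{-1}},\qquad
1+d\,\frac{T'(-d)}{T(-d)}=\frac{m_{-2}}{m_{-1}^2}-\frac d{1-2d}.
\end{equation}
In particular, $\sigma_1^2=T_{u_1}(-d)$.

Let $j\ge2$ and $u_j=u_{j-1}$. Then $h=h'=g$ in Definition 2.1, so $\alpha=\gamma=m_{-1}$, $\beta=m_{-2}$ and $\eta=1$. By (2.2) and (6.2),
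$$
\sigma_j^{-2}=(1-2d)m_{-1}\Big(\frac{m_{-2}}{m_{-1}^2}-\frac d{1-2d}\Big)
=\frac1{T(-d)}\Big(1+d\,\frac{T'(-d)}{T(-d)}\Big).
$$

Let $u_j\ne u_{j-1}$. Let $C$ and $C'$ be the $(N-n_j)\times n_j$ submatrices of $Y_{j-1}$ and $Y_j$ whose columns lie in the $j$th group and whose rows lie outside it. Then $h,h',g$ are the limits of $C^*C$, $C'^*C'$, $C'^*C$. By independence and invariance, we may replace $C'$ by $C'V$, where $V$ is an independent Haar unitary matrix. Approximating the inverses by polynomials and averaging over $V$, we get $\beta=\alpha m_{-1}$ and $\gamma=0$. Hence $\sigma_j^2=T(-d)$.
\end{proof}

\begin{Example}
{\rm For the standard semicircle law, $T=1$. So $\kappa=1$ for all choices of labels, as it must be for Gaussian matrices.}
\end{Example}

\begin{Example}
{\rm The free Poisson law with rate $t$ has $r_k=t$ for all $k$, and $T(z)=t+z$. It has an atom of mass $\max(1-t,0)$ at zero, so (A3) means that $t>d$. We obtain
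$$
\kappa=(t-d)^p\qquad\text{and}\qquad\kappa=\frac{(t-d)^{2p-1}}{t^{p-1}}
$$
for independent and for equal matrices, respectively. Both constants vanish as $t\downarrow d$, but at different rates.}
\end{Example}

\begin{Example}
{\rm For $\nu=(\delta_{-1}+\delta_1)/2$, we have $\sum_kr_{2k}z^k=(\sqrt{1+4z}-1)/2$ and $T(z)=1/(1+z)$. Independent matrices give $\kappa=(1-d)^{-p}$, and equal matrices give $\kappa=(1-d)^{-1}(1-2d)^{1-p}$. Here dependence moves the smallest eigenvalues away from zero, while in Example 6.2 it moves them towards zero.}
\end{Example}

\section{Products in the critical case}

In this section all blocks are square, so $n_j=n$ and $N\ge(p+1)n$. As before, $p\ge2$ and $n/N\to d>0$. All blocks are taken from one unitarily invariant Hermitian matrix $Y$. In place of (A2) and (A3), we assume that
\begin{enumerate}
\item[(C)] with high probability $Y$ has rank $n$ and its nonzero eigenvalues $\mu_i$ satisfy $\Lambda^{-1}\le|\mu_i|\le\Lambda$; moreover, $\frac1n\sum_i\mu_i^{-1}\to t_1$ and $\frac1n\sum_i\mu_i^{-2}\to t_2$ for some constants $t_1,t_2$.
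\end{enumerate}
Thus the kernel of $Y$ has asymptotic dimension exactly $1-d$. Since $t_1^2\le t_2$ and $d<1/2$, the number
$$
v=t_2-\frac d{1-d}\,t_1^2
$$
is positive.

As in Section 2, we pass to a deterministic matrix $A$ and uniform subspaces $\cU_j$. Let $\cH$ be the range of $A$, and put
$$
\Theta=(A|_{\cH})^{-1},\qquad V_j=P_j|_{\cH}:\cH\to\cU_j,\qquad M_j=V_j^*V_j .
$$
Then $X_j=V_j\Theta^{-1}V_{j+1}^*$. The maps $V_j$ are almost surely invertible, and
\begin{equation}\tag{7.1}
B^{-1}=(V_{p+1}^*)^{-1}\Theta M_p^{-1}\Theta\ldots\Theta M_2^{-1}\Theta V_1^{-1}.
\end{equation}

We write $Q\sim\Jac(a,b)$ if $Q$ has the law of the $n\times n$ corner of a uniform projection of rank $a$ in $\mathbb C^{a+b}$. Let $\Phi_a,\Phi_b$ be independent $n\times n$ Wishart matrices with $a\ge n$ and $b$ degrees of freedom. Then $Q$ has the law of $(\Phi_a+\Phi_b)^{-1/2}\Phi_a(\Phi_a+\Phi_b)^{-1/2}$. Consequently,
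\begin{equation}\tag{7.2}
Q^{-1}\quad\text{has the law of}\quad I+\Phi_b^{1/2}\Phi_a^{-1}\Phi_b^{1/2},
\end{equation}
since both matrices are unitarily invariant and have the same law of eigenvalues. If $a\ge2n$ and $a+b=O(n)$, the usual properties of Wishart matrices show that $\|Q^{-1}\|$ is bounded with high probability and that
\begin{equation}\tag{7.3}
\frac1n\Tr Q^{-1}=\frac{a+b-n}{a-n}+o(1).
\end{equation}

For $\mathcal I\subset[p+1]$ with $|\mathcal I|\le p-1$, put $R_{\mathcal I}=I-\sum_{i\in\mathcal I}M_i$. Then $R_{\mathcal I}\sim\Jac(N-|\mathcal I|n,|\mathcal I|n)$, so its inverse is bounded with high probability. Given the spaces $\cU_i$, $i\in\mathcal I$, the remaining spaces are uniform in the orthogonal complement. Hence, for $\mathcal I'$ disjoint from $\mathcal I$, we have conditionally
\begin{equation}\tag{7.4}
R_{\mathcal I}^{-1/2}\Big(\sum_{i\in\mathcal I'}M_i\Big)R_{\mathcal I}^{-1/2}
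\sim\Jac\big(|\mathcal I'|n,\;N-|\mathcal I|n-|\mathcal I'|n\big).
\end{equation}

\begin{Lemma}
Let $Q\sim\Jac(n,b)$, where $n\le b=O(n)$, and let $x$ be a deterministic $k$-frame. Write $Q^{-1}x=fL$, where $f$ is a uniform basis of the span of $Q^{-1}x$. Then $x^*f\to0$, $Qf\to0$, and
$$
\frac L{b\sqrt n}\to\Psi:=U\Phi'^{-1/2}\Phi^{-1}
$$
in distribution. Here $U,\Phi,\Phi'$ are independent $k\times k$ matrices, $U$ is Haar unitary, and $\Phi,\Phi'$ are Wishart with $k$ and $2k$ degrees of freedom.
\end{Lemma}

\begin{proof}
We use (7.2) with $a=n$. Condition on $\Phi_b$, and choose coordinates in which $x'=\Phi_b^{1/2}x(x^*\Phi_bx)^{-1/2}$ consists of the first $k$ basis vectors. Write $\Phi_n=G^*G$, where $G=(G_1,G_2)$ is Gaussian and $G_1$ has $k$ columns. The formula for the inverse of a block matrix gives
$$
\Phi_n^{-1}x'=\begin{pmatrix}I\\-E\end{pmatrix}\Phi^{-1},\qquad E=(G_2^*G_2)^{-1}G_2^*G_1,
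$$
where $\Phi$ is the Gram matrix of the component of $G_1$ orthogonal to $G_2$. This is a Wishart matrix with $k$ degrees of freedom, independent of $E$.

The law of $E$ is invariant under left multiplication by unitary matrices. Also $E^*E=G_0^*(G_2^*G_2)^{-1}G_0$, where $G_0$ is an $(n-k)\times k$ Gaussian matrix independent of $G_2$. We have $G_0^*G_0/n\to I$. By the same block formula, a $k\times k$ corner of $(G_2^*G_2)^{-1}$ is the inverse of a Wishart matrix with $2k$ degrees of freedom. Thus $E^*E/n\to\Phi'^{-1}$ in distribution, and
$$
n^{-1/2}\Phi_n^{-1}x'=f'(E^*E/n)^{1/2}\Phi^{-1}+o(1),
$$
where $f'$ is a uniform frame in $x'^\perp$.

With high probability $\|\Phi_b\|=O(b)$. Moreover, $x^*\Phi_bx/b\to I$, and $f'^*\Phi_bf'/b\to I$ by (4.1). Therefore
$$
\frac{Q^{-1}x}{b\sqrt n}=f''(E^*E/n)^{1/2}\Phi^{-1}+o(1),\qquad f''=b^{-1/2}\Phi_b^{1/2}f',
$$
where $f''^*f''\to I$ and $x^*f''=0$. This gives the limit of $L$ and shows that $x^*f\to0$. Finally, $Qf=xL^{-1}\to0$.
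\end{proof}

Let $W_1$ be a uniform $k$-frame in $\cU_1$. Following (7.1), we define $k$-frames $F_1,\ldots,F_p$ in $\cH$, a $k$-frame $W_{p+1}$ in $\cU_{p+1}$, and $k\times k$ matrices $L_j$ by
\begin{gather*}
V_1^{-1}W_1=F_1L_1,\qquad M_j^{-1}\Theta F_{j-1}=F_jL_j\quad(2\le j\le p),\\
(V_{p+1}^*)^{-1}\Theta F_p=W_{p+1}L_{p+1}.
\end{gather*}
Each new frame is an independently chosen uniform basis of the span of the left side. In these bases,
\begin{equation}\tag{7.5}
B^{(k)}=L_1^{-1}L_2^{-1}\ldots L_{p+1}^{-1}.
\end{equation}
Let $\cV_1=\cU_1\ominus\operatorname{span}W_1$. Then $F_1$ spans $\cH\cap\cV_1^\perp$, and $L_1^{-1}=W_1^*F_1$. Given $\cV_1$ and $F_1$, the frame $W_1$ is uniform in $\cV_1^\perp$. So
\begin{equation}\tag{7.6}
\sqrt{N-n}\;L_1^{-1}\to G
\end{equation}
in distribution, where $G$ is Gaussian.

\begin{Lemma}
Let $j\in[p]$, $j\in\mathcal I\subset[j]$ and $|\mathcal I|\le p-1$. Then
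$$
F_j^*\Theta R_{\mathcal I}^{-1}\Theta F_j\to\frac{(1-d)\,v}{1-(|\mathcal I|+1)d}\,I .
$$
If $j\ge2$, then also $F_j^*\Theta F_1\to0$.
\end{Lemma}

\begin{proof}
Call a $k$-frame $F$ in $\cH$ {\it generic} if it is constructed from $\cU_j$ and independent randomness, the law of $(M_j,F)$ is unitarily invariant, and $M_jF\to0$. We first prove the formula for a generic frame.

By (4.1), $\Theta F=t_1F+F'+o(1)$, where $F'=(I-FF^*)\Theta F$ satisfies $F'^*F'\to(t_2-t_1^2)I$. We have $(I-M_j)^{-1}F=F+o(1)$. Given $F$, the law of $M_j$ is invariant under the unitary group of $F^\perp$. So (4.1) and (7.3) give
$$
F^*\Theta(I-M_j)^{-1}\Theta F\to\Big(t_1^2+(t_2-t_1^2)\frac{1-d}{1-2d}\Big)I=\frac{(1-d)v}{1-2d}\,I .
$$
By (7.4), $R_{\mathcal I}=(I-M_j)^{1/2}Q'(I-M_j)^{1/2}$, where $Q'\sim\Jac(N-|\mathcal I|n,(|\mathcal I|-1)n)$ is independent of $(M_j,F)$. By (4.1) and (7.3), passing from $(I-M_j)^{-1}$ to $R_{\mathcal I}^{-1}$ multiplies the limit by $(1-2d)/(1-(|\mathcal I|+1)d)$. This is the required formula. By (7.6), $F_1$ is generic for $j=1$, so that case is settled.

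Let $j\ge2$, and take an independent uniform $k$-frame $\widetilde x$ in $\cH$. By Lemma 7.1, a uniform basis $\widetilde F$ of the span of $M_j^{-1}\widetilde x$ is generic. Condition on $\cU_1,\ldots,\cU_{j-1}$, $F_1,\ldots,F_{j-1}$ and $\widetilde x$. With $R=R_{[j-1]}$, formula (7.4) gives
\begin{equation}\tag{7.7}
M_j=R^{1/2}QR^{1/2},\qquad Q\sim\Jac(n,N-jn).
\end{equation}
Let $x$ be a $2k$-frame spanning $R^{-1/2}(\Theta F_{j-1},\widetilde x)$, and let $f$ be the $2k$-frame given by Lemma 7.1. The span of $R^{-1/2}f$ contains both $F_j$ and $\widetilde F$.

Let $f_0$ be the isometric factor of $(I-xx^*)f$, and let $Q_0=(I-f_0f_0^*)Q(I-f_0f_0^*)$. By Lemma 7.1, $f-f_0$ and $Q-Q_0$ tend to zero in norm. The pair $(Q_0,f_0)$ satisfies the assumptions of Lemma 4.3 with $\cN=x^\perp$. Approximating $R_{\mathcal I}^{-1}$ by polynomials in $R_{\mathcal I}$, we find that
$$
f^*R^{-1}f\qquad\text{and}\qquad f^*R^{-1/2}\Theta R_{\mathcal I}^{-1}\Theta R^{-1/2}f
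$$
are asymptotically scalar, and that $f^*R^{-1/2}\Theta F_1\to0$. Since $f^*R^{-1}f\ge I$, the compression of $\Theta R_{\mathcal I}^{-1}\Theta$ to the span of $R^{-1/2}f$ is asymptotically scalar. So the limit for $F_j$ equals the limit for $\widetilde F$. In the same way, $F_j^*\Theta F_1\to0$.
\end{proof}

\begin{Theorem}
For each $p\ge2$ there is a point process $\mathcal C_p$ on $(0,\infty)$, depending only on $p$, with the following property. Let $Y$ be a unitarily invariant Hermitian matrix satisfying {\rm (C)}, where $N\ge(p+1)n$ and $n/N\to d>0$. Let $B$ be the product of its $p$ consecutive off-diagonal $n\times n$ blocks. Then the eigenvalues $\lambda_i$ of $BB^*$ satisfy
$$
\sum_{i=1}^n\delta_{b_n\lambda_i}\to\mathcal C_p,\qquad\text{where }b_n=\big(v\,n\,(N-n)^2\big)^p .
$$
\end{Theorem}

\begin{proof}
We find the joint limit of the factors in (7.5). The first one is given by (7.6).

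Let $2\le j\le p$. Condition on $\cU_1,\ldots,\cU_{j-1}$, $W_1$ and $F_1,\ldots,F_{j-1}$, and use (7.7). Write $R^{-1/2}\Theta F_{j-1}=x\Delta$, where $x$ is a frame and $\Delta>0$. By Lemma 7.2,
$$
\Delta^2\to\frac{(1-d)v}{1-jd}\,I .
$$
Let $f$ be the isometric factor of $R^{1/2}F_j$. It is a uniform basis of the span of $Q^{-1}x$. If $Q^{-1}x=fL$, then
$$
L_j=(f^*R^{-1}f)^{1/2}L\Delta .
$$
By Lemma 7.1 and invariance, $f$ differs by $o(1)$ from a uniform frame in $x^\perp$. So (4.1) and (7.3) give $f^*R^{-1}f\to\frac{1-d}{1-jd}I$. The conditional law of $L$ does not depend on the conditioning, and Lemma 7.1 applies with $b=N-jn$. Hence
\begin{equation}\tag{7.8}
\frac{L_j}{(N-n)\sqrt{vn}}\to\Psi_j\qquad(2\le j\le p)
\end{equation}
in distribution, jointly with (7.6). Here the $\Psi_j$ are independent copies of $\Psi$, independent of $G$.

For the last factor we use Proposition 4.1. Let $\cE=(\cU_2\oplus\ldots\oplus\cU_p)^\perp$, $C=P_{\cE}|_{\cH}$ and $\Omega=\Omega'=C\cH$, so that $\eta=1$. Take $(\cV,\cW,\cU)=(\cV_1,\operatorname{span}W_1,\cU_{p+1})$. Let $\mathscr F_0$ be generated by $\cU_2,\ldots,\cU_p$ and by the Haar matrices used to choose $F_1,\ldots,F_p$. Then $\cK$ is spanned by $CF_1$. So $F_1,\ldots,F_p$ and $L_2,\ldots,L_p$ are $\mathscr F$-measurable, and
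$$
L_1^{-1}=(W_1^*K)(K^*CF_1).
$$
Put $R'=C^*C=R_{\{2,\ldots,p\}}$ and
$$
S=F_p^*\Theta R'^{-1}\Theta F_p,\qquad J=CR'^{-1}\Theta F_pS^{-1/2}.
$$
For $w\in\cU_{p+1}$ we have $V_{p+1}^*w=C^*w$. This vector lies in the span of $\Theta F_p$ if and only if $P_\Omega w$ lies in the span of $J$. Hence $W_{p+1}$ is a uniform basis of $\cW'$. Moreover, $C^*W_{p+1}=C^*JJ^*W_{p+1}$, which gives
$$
L_{p+1}^{-1}=S^{-1/2}J^*W_{p+1}.
$$
By Lemma 7.2, $S\to\frac{(1-d)v}{1-pd}I$ and $J^*CF_1=S^{-1/2}F_p^*\Theta F_1\to0$. Thus $\rho=0$ and $\chi=1$. Since $D/N\to1-pd$, Proposition 4.1 shows that $\sqrt{v(N-n)}\,L_{p+1}^{-1}$ converges, jointly with (7.6) and (7.8), to an independent Gaussian matrix $G'$.

Altogether, for $B_n=(b_n/n)^{1/2}B$ and every $k$,
$$
B_n^{(k)}\to G\,\Psi_2^{-1}\ldots\Psi_p^{-1}G'
$$
in distribution. The limit is almost surely invertible, and its law depends only on $p$ and $k$. The theorem follows from Proposition 3.1.
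\end{proof}

\begin{Example}
{\rm Let $Y=GG^*/N$, where $G$ is an $N\times n$ Gaussian matrix. Then $t_1=(1-d)^{-1}$ and $t_2=(1-d)^{-3}$, so $v=(1-d)^{-2}$. If $G_1,\ldots,G_{p+1}$ are consecutive square blocks of $G$, then $B=N^{-p}\Pi_n$, where
$$
\Pi_n=G_1(G_2^*G_2)\ldots(G_p^*G_p)G_{p+1}^* .
$$
So $\mathcal C_p$ is the limit of the eigenvalues of $n^p\,\Pi_n\Pi_n^*$. For $p=2$ this is, up to normalization, the product whose limit moments are the rescaled Raney numbers of [11, Example 7.2]. If the blocks were taken from $p$ independent copies of $Y$, then $B$ would be a multiple of a product of $2p$ independent Gaussian matrices. By Example 3.1, its hard edge would lie on the scale $n^{-2p-1}$ instead of $n^{-3p}$.}
\end{Example}

This example allows us to distinguish the critical process from the Gaussian ones.

\begin{Corollary}
For $p\ge2$, the process $\mathcal C_p$ is almost surely nonempty. It is not a dilation of any process $\mathcal M_a$ of Example 3.1, for any number of factors and any nonnegative integer parameters.
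\end{Corollary}

\begin{proof}
For any matrices $E,E'$ we have $\|EE'\|\ge\|E\|\,\|E'\|\,|u^*u'|$, where $u$ is a top right singular vector of $E$ and $u'$ is a top left singular vector of $E'$. Apply this $p$ times to $\Pi_n^{-1}$. Its factors are independent, and the top right singular vector of each is uniform and independent of its norm. Recall also that $n$ times the smallest eigenvalue of $G_j^*G_j$ is a standard exponential variable [4]. In the limit, the smallest point $\zeta$ of $\mathcal C_p$ is therefore stochastically dominated by
$$
\frac{e_1\,e_2^2\ldots e_p^2\,e_{p+1}}{e'_1\ldots e'_p},
$$
where all $e_j,e'_j$ are independent standard exponential variables. Hence $\zeta<\infty$ almost surely. Since $p\ge2$ and $\E e_2^{-1}=\infty$, we also get $\E\zeta^{-1/2}=\infty$.

On the other hand, for a product $\Gamma_n$ of any number of independent Gaussian matrices, Lemma 3.1 and Example 3.1 give
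$$
\Prob(\omega_1(\Gamma_n)>t)\le8\,\Prob(\omega_1(\Gamma_1)>t/2).
$$
The variable $1/\omega_1(\Gamma_1)$ is a product of independent gamma variables with shapes $a'_j+1\ge1$, so $\E\,\omega_1(\Gamma_1)^{1/2}<\infty$. Thus the smallest point $\zeta'$ of $\mathcal M_a$ satisfies $\E\zeta'^{-1/2}<\infty$, and the two processes cannot differ by a dilation.
\end{proof}

\end{document}
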